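\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathrm{II}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\title{Gauss--Newton Accuracy from One Projection:\\
A Short Proof of Uniform Coexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform coexistence theorem of Rhee and
Byun for ridge-regularized nonlinear least squares. The theorem finds
two kinds of points in one low-cost set. At global minimizers, the
Gauss--Newton matrix has relative error below $(1+\sqrt2)/8$. At
another point, the Hessian is indefinite and the error is at least
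$15/8$. We keep all hypotheses, constants, and quantifiers. The proof
rests on one inequality, obtained by projecting a direction onto the
kernel of the Jacobian. At a single point, it bounds the relative
error. Between two points, it bounds the change in level-set curvature.
It replaces both Schur-complement arguments of the original proof,
together with the perturbation bounds for pseudoinverses and kernels.
We take the indefinite point on the exact-fit section itself, so one
contraction suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Gauss--Newton matrix omits the part of a least-squares Hessian that
is weighted by the residual~\cite[Chapter 10]{nw}. Low cost makes this
part small in absolute size. On the kernel of the Jacobian, however, it
competes only with the ridge weight, which may be smaller still.

For a prediction map $G:\R^p\to\R^n$, labels $Y$, a center $d$, and a
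weight $\lambda>0$, consider
\begin{equation}\label{eq:objective}
 Q(x)=\tfrac12\norm{G(x)-Y}^2+\tfrac\lambda2\norm{x-d}^2.
\end{equation}
Put $J_x=DG(x)$, $H_x=\nabla^2Q(x)$, and $P_x=J_x^TJ_x+\lambda I$.
The accuracy of $P_x$ is measured by
\begin{equation}\label{eq:rho}
 \rho(x)=\max_{\norm h=1}\frac{|h^T(H_x-P_x)h|}{h^TP_xh}.
\end{equation}
Rhee and Byun~\cite[Theorem 1]{rb} proved that, under local regularity
and curvature assumptions, the set $\{Q\le C\lambda\varepsilon^2\}$
contains both global minimizers with small $\rho$ and a point with an
indefinite Hessian. Their result is uniform in the center, the labels,
and the ridge weight. We simplify its proof.

\begin{enumerate}
\item \textbf{The full coexistence theorem.}
Theorem~\ref{thm:main} is their statement, with every numerical bound.
Our proof uses elementary calculus, linear algebra, and the contraction
principle. It assumes no result from~\cite{rb}.

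\item \textbf{One inequality for both regimes.}
Lemma~\ref{lem:projection} bounds a weighted second derivative of $G$
in an arbitrary direction. Taking the residual as the weight gives the
accuracy bound. Taking an extremal weight from a nearby point gives the
curvature bounds at the indefinite point.

\item \textbf{One section for both regimes.}
The exact-fit section supplies a low-cost competitor for the
minimizers. Its value at a slightly shifted label is the indefinite
point. No second nonlinear equation has to be set up, and the negative
direction needs no adjustment.
\end{enumerate}

The proof in~\cite{rb} is the only earlier one that we know. We retain
its exact-fit anchor and its choice of residual. The simplification
lies in realizing that residual and in estimating the Hessian and the
curvature.

Sections~\ref{sec:setup} and~\ref{sec:main} give the notation and the
theorem. Section~\ref{sec:projection} proves the inequality and its two
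consequences, and Section~\ref{sec:comparison} compares the two proofs.
Appendix~\ref{app:proof} derives the theorem.

\section{Weighted Hessians and level-set curvature}\label{sec:setup}
Throughout, $p>n\ge1$. Vectors carry the Euclidean norm, and linear and
bilinear maps carry operator norms. For a weight $a\in\R^n$, define the
symmetric matrix $S_x(a)=\sum_i a_iD^2G_i(x)$. With the residual
$e_x=G(x)-Y$, differentiation gives
\begin{equation}\label{eq:derivatives}
 \nabla Q(x)=J_x^Te_x+\lambda(x-d),\qquad
 E_x:=H_x-P_x=S_x(e_x).
\end{equation}
On a ball where $\norm{D^2G}\le M$ and $D^2G$ is $L$-Lipschitz,
\begin{equation}\label{eq:smooth}
\begin{gathered}
 \norm{S_x(a)}\le M\norm a,\qquad
 \norm{J_x-J_y}\le M\norm{x-y},\\
 \norm{S_x(a)-S_y(a)}\le L\norm a\norm{x-y}.
\end{gathered}
\end{equation}

Suppose $J_x$ is onto. The level set of $G$ through $x$ has second
fundamental form
\[
 \II_x(t,t')=-J_x^\dagger D^2G(x)[t,t']\qquad(t,t'\in\ker J_x).
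\]
Its magnitude $B_x=\norm{\II_x}$ is at most $M/\sigma_n(J_x)$.
Since $J_xJ_x^\dagger=I$,
\begin{equation}\label{eq:tangent}
 t^TS_x(a)t'=-\langle J_x^Ta,\II_x(t,t')\rangle
 \qquad(t,t'\in\ker J_x).
\end{equation}
The values of $\II_x$ lie in the range of $J_x^T$. Hence $B_x$ is the
maximum, over $\norm{J_x^Ta}=1$, of the norm of the form $S_x(a)$ on
$\ker J_x$. A symmetric form attains its norm at an eigenvector, and we
may replace $a$ by $-a$. So there is an \emph{extremal pair} $(a,t)$ at
$x$, meaning that
\begin{equation}\label{eq:pair}
 J_xt=0,\qquad \norm t=\norm{J_x^Ta}=1,\qquad t^TS_x(a)t=B_x.
\end{equation}
Any such pair has $\norm a\le1/\sigma_n(J_x)$.

\section{The uniform coexistence theorem}\label{sec:main}
The cap $W$ below is chosen before the center, the labels, and the
ridge weight. We keep the constants of~\cite{rb}. In part~1 we write
out the smoothness conditions that the original cites by reference.

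\begin{theorem}[Uniform coexistence; Rhee and Byun]\label{thm:main}
Fix $p>n\ge1$, $0<\varepsilon\le1$, $s,M,r>0$, and $L\ge0$.
With $s_*=s/2$, choose
$0<C\le\min\{s_*^4/(8M^2),\ s_*^2/(128M^2)\}$ and put
\[
\begin{gathered}
 \delta=\min\{\sqrt C/8,\ s/(16M)\},\qquad \alpha=\delta/2,\\
 \beta=\min\{s\delta/4,\ s^2/(32M),\ rs/8,\ 1/4\}.
\end{gathered}
\]
Take $R\ge\max\{r,\alpha+\sqrt{2C}\}\varepsilon$ and a continuous map
$G:\R^p\to\R^n$ that is $C^{2,1}$ near $\overline B(x_0,R)$. On this
ball, let $D^2G$ be bounded by $M$ and $L$-Lipschitz. At the base
point, write $J_0=J_{x_0}$ and require
$\sigma=\sigma_n(J_0)\ge s\varepsilon$ and $B_0=B_{x_0}>0$.

Each $\norm v\le\beta\varepsilon^2$ then determines exactly one point
$y(v)=x_0+h(v)$ with
\[
 h(v)\in(\ker J_0)^\perp,\qquad
 \norm{h(v)}\le2\norm v/\sigma,\qquad G(y(v))=G(x_0)+v.
\]
Suppose that
\begin{equation}\label{eq:persistence}
 B_0/2\le B_{y(v)}\le2B_0\qquad(\norm v\le\beta\varepsilon^2).
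\end{equation}
With $m_0=\sigma/2$, $b_0=B_0/2$, and $D_0=Lm_0+8M^2$, let
$W=\min\{\Lambda,\varepsilon^2\}>0$, where
\begin{equation}\label{eq:cap}
 \Lambda=\min\left\{
 \frac{m_0^3b_0}{128M},\ \frac{m_0^4b_0^2}{64D_0},\
 \frac{m_0^2}{64},\ \frac{Cm_0^2b_0^2\varepsilon^2}{16},\
 \frac{\sqrt C\,\varepsilon m_0^2b_0}{16},\
 \frac{Rm_0^2b_0}{16}\right\}.
\end{equation}
Choose any $\norm u\le\alpha\varepsilon$, any
$\norm v\le\beta\varepsilon^2$, and any $0<\lambda\le W$. Form $Q$
with $d=x_0+u$ and $Y=G(x_0)+v$, and write
\[
 \mathcal L_\lambda=\{x\in\R^p:Q(x)\le C\lambda\varepsilon^2\},\qquad
 A(x)=\frac{B_x\norm{\nabla Q(x)}}\lambda,\qquad
 c_*=\frac{1+\sqrt2}8.
\]
\begin{enumerate}
\item The set $\mathcal L_\lambda$ is contained in
$\overline B(x_0,R)$. For each of its points $x$, the map $G$ is $C^2$
near $x$, $\norm{D^2G(x)}\le M$, and
$\sigma_n(J_x)\ge29s\varepsilon/32>s_*\varepsilon$.
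\item The objective attains its global minimum. All global minimizers
$z_\lambda$ satisfy $Q(z_\lambda)\le C\lambda\varepsilon^2/128$ and
$A(z_\lambda)=0$. Thus part~3 applies to them, whether or not $Q(d)=0$.
\item If $x\in\mathcal L_\lambda$ and $A(x)\le1/8$, then
\[
 H_x\succeq\lambda I/2,\qquad
 (1-c_*)P_x\prec H_x\prec(1+c_*)P_x,\qquad \rho(x)<c_*.
\]
\item Some nonstationary $x_\lambda\in B(x_0,R/2)$ has
$Q(x_\lambda)<C\lambda\varepsilon^2$, an indefinite Hessian, and
$\rho(x_\lambda)\ge15/8$. It also satisfies
\[
 \frac{21}{16}\le A(x_\lambda)\le\frac{45}{16},\qquad
 \frac{7\lambda}{8B_0}\le\norm{\nabla Q(x_\lambda)}
 \le\frac{9\lambda}{2B_0},\qquad
 \frac{3B_0}8\le B_{x_\lambda}\le\frac{5B_0}2.
\]
\end{enumerate}
\end{theorem}

The proof in Appendix~\ref{app:proof} is organized around two formulas.
Let $\bar y=y(v)$ be the exact-fit anchor, and let $(a,t)$ be an
extremal pair there. The formulas are
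\[
 \boxed{\rho\le A+\tfrac1{10}\ \text{ on }\mathcal L_\lambda,\qquad
 x_\lambda=y\bigl(v-2\lambda a/B_{\bar y}\bigr)}.
\]
The first gives part~3, with $9/40$ in place of $c_*$. The second gives
part~4. By construction, the residual at $x_\lambda$ contributes about
$-2\lambda$ to the Hessian in direction $t$, while $P_{x_\lambda}$
contributes about $\lambda$.

The shifted label may leave the ball in~\eqref{eq:persistence}. We
therefore construct the section on a larger ball from the start.
Persistence is used only at $\bar y$.

\section{A pointwise projection bound}\label{sec:projection}
Identity~\eqref{eq:tangent} controls $S_x(a)$ on tangent directions.
The distance from any other direction $h$ to the tangent space is
controlled by $\norm{J_xh}$. The lemma combines these two facts.

\begin{lemma}[Projection bound]\label{lem:projection}
Let $G$ be $C^2$ near $x$, with $\norm{D^2G(x)}\le M$ and
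$\sigma_n(J_x)\ge j>0$. For every $a\in\R^n$ and every unit $h\in\R^p$,
\begin{equation}\label{eq:projection}
 \boxed{|h^TS_x(a)h|\le B_x\norm{J_x^Ta}
        +\frac{2M}j\norm a\norm{J_xh}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be the orthogonal projection of $h$ onto $\ker J_x$. Then
$\norm t\le1$ and $\norm{h-t}\le\norm{J_xh}/j$. Since $S_x(a)$ is
symmetric,
\begin{equation}\label{eq:split}
 |h^TS_x(a)h-t^TS_x(a)t|=|(h-t)^TS_x(a)(h+t)|
 \le\frac{2M}j\norm a\norm{J_xh}.
\end{equation}
Finally, $|t^TS_x(a)t|\le B_x\norm{J_x^Ta}$ by~\eqref{eq:tangent}.
\end{proof}

In the first application, the Gauss--Newton matrix absorbs the factor
$\norm{J_xh}$.

\begin{corollary}[Relative accuracy]\label{cor:accuracy}
Under the hypotheses of Lemma~\ref{lem:projection},
\[
 \rho(x)\le A(x)+\frac{2M}j\sqrt{Q(x)/\lambda}.
\]
\end{corollary}

\begin{proof}
For unit $h$, the number $h^TP_xh=\lambda+\norm{J_xh}^2$ is at least
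$\lambda$ and at least $2\sqrt\lambda\norm{J_xh}$. Take $a=e_x$
in~\eqref{eq:projection} and divide by this number. Using
\eqref{eq:derivatives} and $B_x\le M/j$, we get
\[
 \rho(x)\le\frac{B_x\norm{J_x^Te_x}}\lambda
           +\frac{M\norm{e_x}}{j\sqrt\lambda}
 \le A(x)+\frac Mj\left(\norm{x-d}+\frac{\norm{e_x}}{\sqrt\lambda}\right).
\]
By Cauchy--Schwarz, the last bracket is at most $2\sqrt{Q(x)/\lambda}$.
\end{proof}

In the second application, the same factor is small because the
direction is tangent at a nearby point.

\begin{corollary}[Change in curvature]\label{cor:curvature}
Let $x,y$ lie in a ball on which $D^2G$ is bounded by $M$ and
$L$-Lipschitz. If $\sigma_n(J_x)\ge j$ and $\sigma_n(J_y)\ge j$ for
some $j>0$, then
\[
 |B_x-B_y|\le\left(\frac Lj+\frac{3M^2}{j^2}\right)\norm{x-y}.
\]
\end{corollary}

\begin{proof}
Put $q=\norm{x-y}$ and take an extremal pair $(a,t)$ at $x$. Then
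$\norm a\le1/j$, and \eqref{eq:smooth} gives
$\norm{J_y^Ta}\le1+Mq/j$ and $\norm{J_yt}\le Mq$. By
\eqref{eq:smooth} and Lemma~\ref{lem:projection} at $y$,
\[
 B_x\le t^TS_y(a)t+\frac{Lq}j
 \le B_y\left(1+\frac{Mq}j\right)+\frac{2M^2q}{j^2}+\frac{Lq}j.
\]
Now use $B_y\le M/j$, and then exchange $x$ and $y$.
\end{proof}

\section{Relation to the original proof}\label{sec:comparison}
Table~\ref{tab:comparison} lists the steps that change. Parts~1 and~2
already have short proofs in~\cite{rb}, and we follow them.

\begin{table}[ht]
\centering
\caption{Steps in the proofs of parts 3 and 4. Numbers in the middle
column refer to~\cite{rb}.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{>{\raggedright\arraybackslash}p{.19\textwidth}>{\raggedright\arraybackslash}p{.44\textwidth}>{\raggedright\arraybackslash}p{.27\textwidth}}
\hline
Step & Original proof & This proof\\
\hline
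$\rho<c_*$
& Schur complement, compression to a plane, rescaling, and a root
comparison (Theorem 9, Appendix A.1)
& Corollary~\ref{cor:accuracy}\\
$H_x\succeq\lambda I/2$
& A separate Schur complement (Theorem 2)
& Read from the bound on $\rho$\\
Construction of $x_\lambda$
& A second contraction, in the normal space of the anchor (Appendix B.1)
& A value of the section\\
Negative direction
& A projected and renormalized tangent, with a kernel perturbation bound
& The anchor's tangent, unchanged\\
Bounds on $B_{x_\lambda}$
& Perturbation bounds for the pseudoinverse and the kernel projection
& Corollary~\ref{cor:curvature}\\
Use of $\Lambda$
& Six inequalities
& Two inequalities\\
\hline
\end{tabular}
\end{table}

The shorter route does not depend on slack in the constants of
Theorem~\ref{thm:main}. The same projection reaches $c_*$ in the wider
pointwise class of~\cite[Corollary 3]{rb}, where Rhee and Byun show that
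this constant is optimal. Points of that class satisfy the hypotheses
of Lemma~\ref{lem:projection}, together with
\[
 M\norm{e_x}\le j\sqrt\lambda/8,\qquad
 |t^TE_xt|\le\lambda\norm t^2/4\quad(t\in\ker J_x).
\]
Let $h$ be a unit vector and $\mu=\norm{J_xh}$. If $\mu=0$, the
quotient in~\eqref{eq:rho} is at most $1/4$. Otherwise the projection
of $h$ has norm below one, and \eqref{eq:split} gives
\[
 |h^TE_xh|<\tfrac14\bigl(\lambda+\mu\sqrt\lambda\bigr)
 \le c_*(\lambda+\mu^2).
\]
The last step holds because $c_*$ is the largest eigenvalue of
$\frac18\left[\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right]$.
Thus $\rho(x)<c_*$. This observation is not needed for
Theorem~\ref{thm:main}.

\section{Related work and scope}\label{sec:related}
Theorem~\ref{thm:main} and the overall plan are due to Rhee and
Byun~\cite[Appendix B.1]{rb}. From them we take the fixed-point map for
the section, localization by the ridge term, and comparison of
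minimizers with the anchor. We also take their use of
\eqref{eq:tangent}, the residual whose pairing at the anchor is
$-2\lambda$, and the resulting cost and gradient estimates. Our
contribution is the double use of Lemma~\ref{lem:projection} and the
choice of the indefinite point on the first section.

The ingredients are classical. Identity~\eqref{eq:tangent} is the
duality between the second fundamental form and the Weingarten map; see
Absil, Mahony, and Trumpf~\cite{absil} for its role in Hessian formulas.
Extending a quadratic bound from $\ker J$ to the whole space at a price
in $\norm{Jh}$ is the idea of the Finsler--Debreu lemma~\cite{debreu}.
The Lipschitz bound for the section comes from the usual contraction
proof of the inverse function theorem~\cite[Chapter 1]{dr}.

Semenov, Jaggi, and Doikov~\cite{sjd} bound the whole Gauss--Newton
correction by a multiple of the gradient norm, under a rank condition.
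In our notation their coefficient is $M/j$.
Corollary~\ref{cor:accuracy} has the coefficient $B_x\le M/j$ and adds
a cost term. Liu, Zhu, and Belkin~\cite[Section 3, Proposition 2]{lzb}
obtain nonconvexity near an interpolant by choosing the sign of a small
residual. Their statement is qualitative and has no ridge term.

We reprove the coexistence theorem in full. The general relative
envelope, the sharpness examples, and the structural interpolation
result of~\cite{rb} are separate statements, which we neither use nor
reprove.

\section{Conclusion}
Both regimes in the coexistence theorem follow from one bound on
weighted second derivatives. It controls the Gauss--Newton error on the
low-cost set and the change in curvature along the exact-fit section.
A short move along that section then produces the indefinite point,
with all of the original constants.

\appendix
\section{Proof of uniform coexistence}\label{app:proof}
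Write $m=m_0=\sigma/2$, $\kappa=M/m$, and $\ell=\sqrt C\,\varepsilon$,
so that $\mathcal L_\lambda=\{Q\le\lambda\ell^2\}$. The hypotheses
$s_*\varepsilon\le m$, $C\le s_*^2/(128M^2)$, $\delta\le\sqrt C/8$, and
$\beta\le s\delta/4$ give
\begin{equation}\label{eq:scales}
 \kappa\ell\le\frac1{11},\qquad
 \norm u\le\alpha\varepsilon\le\frac\ell{16},\qquad
 \norm v\le\beta\varepsilon^2\le\frac{m\ell}{16}.
\end{equation}

\paragraph{Rank and accuracy on the low-cost set.}
Let $U=\overline B(x_0,\alpha\varepsilon+\sqrt2\,\ell)$. Its radius lies
between $\ell$ and $\min\{2\ell,R\}$. A low-cost point has
$\norm{x-d}\le\sqrt2\,\ell$, so $\mathcal L_\lambda\subset U$. For all
$x\in U$,
\begin{equation}\label{eq:rank}
 \norm{J_x-J_0}\le2M\ell\le\frac\sigma{11},\qquad
 \sigma_n(J_x)\ge\frac{10\sigma}{11}>\frac{29\sigma}{32}>m.
\end{equation}
This proves part~1. Corollary~\ref{cor:accuracy} with $j=10\sigma/11$
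gives
\[
 \rho(x)\le A(x)+2M\ell/j\le A(x)+1/10\qquad(x\in\mathcal L_\lambda).
\]
If $A(x)\le1/8$, then $\rho(x)\le9/40<c_*<1/2$. Part~3 follows, since
$P_x\succeq\lambda I$ and
$(1-\rho(x))P_x\preceq H_x\preceq(1+\rho(x))P_x$.

\paragraph{The section and the global minimizers.}
Let $V=\{h\in(\ker J_0)^\perp:\norm h\le\ell\}$. For $h\in V$ and
$\norm w\le m\ell$, set
\[
 F_w(h)=J_0^\dagger\bigl(w+G(x_0)+J_0h-G(x_0+h)\bigr)
 \in(\ker J_0)^\perp.
\]
Then $F_w(h)=h$ exactly when $G(x_0+h)=G(x_0)+w$. From
$\|J_0^\dagger\|=1/\sigma=1/(2m)$ and~\eqref{eq:rank},
\[
 \norm{F_w(h)-F_{w'}(h')}\le\frac{\norm{h-h'}}2+\frac{\norm{w-w'}}{2m}.
\]
Since $F_0(0)=0$, each $F_w$ is a contraction of $V$ into itself. Let
$h(w)$ be its unique fixed point, and put $y(w)=x_0+h(w)$. At two fixed
points the last inequality becomes
\begin{equation}\label{eq:section}
 \norm{y(w)-y(w')}\le\norm{w-w'}/m .
\end{equation}
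As $y(0)=x_0$, we get $\norm{h(v)}\le2\norm v/\sigma\le\ell/16$. This
proves the existence and uniqueness of $y(v)$ claimed in the theorem.

The anchor $\bar y=y(v)$ has zero residual and
$\norm{\bar y-d}\le\ell/8$. Hence $Q(\bar y)\le\lambda\ell^2/128$. The
function $Q$ is continuous and coercive, so it attains its minimum.
Each minimizer costs at most $Q(\bar y)$ and therefore lies in $U$.
There $Q$ is differentiable, so its gradient vanishes. This proves
part~2.

\paragraph{A second point on the section.}
Put $B=B_{\bar y}$, so that $b_0\le B\le\kappa$ by
\eqref{eq:persistence} and~\eqref{eq:rank}. Set $\tau=2\lambda/B$ and
$q=\tau/m^2$. The second and fourth entries of~\eqref{eq:cap} give,
respectively,
\begin{equation}\label{eq:budgets}
 \left(\frac Lm+8\kappa^2\right)q\le\frac B{32},\qquad
 q\le\frac{B\ell^2}8\le\frac\ell8.
\end{equation}
Take an extremal pair $(a,t)$ at $\bar y$. Since $\norm a\le1/m$, we
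have $\norm{\tau a}\le mq$ and $\norm{v-\tau a}\le3m\ell/16$. We may
therefore define
\[
 x=x_\lambda=y(v-\tau a),\qquad\text{so that}\qquad e_x=-\tau a.
\]
By \eqref{eq:section} and~\eqref{eq:budgets},
\[
 \norm{x-\bar y}\le q,\qquad
 \norm{x-x_0}\le\frac{3\ell}{16}<\frac R2,\qquad
 \norm{x-d}\le\frac\ell4,\qquad
 \norm{e_x}^2\le\tau q\le\frac{\lambda\ell^2}4.
\]
In particular, $Q(x)\le(1/8+1/32)\lambda\ell^2<\lambda\ell^2$.

\paragraph{Gradient and curvature.}
The vector $J_{\bar y}^Ta$ has norm one. By \eqref{eq:derivatives}
and~\eqref{eq:smooth},
\[
 \norm{\frac{\nabla Q(x)}\tau+J_{\bar y}^Ta}
 =\norm{(J_{\bar y}-J_x)^Ta+\frac B2(x-d)}
 \le\kappa q+\frac{B\ell}8\le\frac{\kappa\ell}4<\frac18.
\]
Corollary~\ref{cor:curvature} with $j=m$ and \eqref{eq:budgets} give
$|B_x-B|\le B/32$. Thus $x$ is nonstationary, and
\[
 \frac78\le\frac{\norm{\nabla Q(x)}}\tau\le\frac98,\qquad
 \frac34\le\frac{B_x}B\le\frac54.
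\]
Twice the product of these two ratios is $A(x)$, which therefore lies
in $[21/16,45/16]$. The other two intervals in part~4 follow from
$B_0/2\le B\le2B_0$ and $\lambda/B_0\le\tau\le4\lambda/B_0$.

\paragraph{Both signs of the Hessian.}
Recall that $E_x=-\tau S_x(a)$, $t^TS_{\bar y}(a)t=B$, and
$J_{\bar y}t=0$. By~\eqref{eq:smooth},
\begin{equation}\label{eq:direction}
 t^TE_xt\le-2\lambda+\tau qL/m,\qquad
 t^TP_xt\le\lambda+M^2q^2=\lambda+\tau q\kappa^2.
\end{equation}
The first bound in~\eqref{eq:budgets} gives
$\tau q(L/m+2\kappa^2)\le\tau B/32=\lambda/16$. Hence
\[
 t^TE_xt+\frac{15}8\,t^TP_xt\le-\frac\lambda8+\frac\lambda{16}<0.
\]
So $\rho(x)>15/8$ and $t^TH_xt<-\frac78t^TP_xt<0$. On the other hand,
\[
 \norm{E_x}\le M\ell\sqrt\lambda/2<m\sqrt\lambda<m^2+\lambda
 \le\norm{P_x},
\]
so the form $H_x=P_x+E_x$ is positive at a top eigenvector of $P_x$.
The Hessian is indefinite. This proves part~4 and the theorem.\qed

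\paragraph{Two side statements.}
The text accompanying the theorem in~\cite{rb} gives a negative
direction that is exactly tangent at $x_\lambda$. To recover it,
project $t$ to $t'\in\ker J_x$. By \eqref{eq:split}
and~\eqref{eq:direction},
\[
 t'^TE_xt'\le-2\lambda+\tau q(L/m+2\kappa^2)\le-31\lambda/16.
\]
Thus $0<\norm{t'}\le1$, and the Hessian form at $t'/\norm{t'}$ is at
most $-15\lambda/16<-7\lambda/8$.

The points in part~3, including the minimizers, also pass the test
of~\cite[Theorem 2]{rb} in its original form. Indeed, \eqref{eq:rank}
gives $\sqrt2\,\ell B_z\le1/10$ for $z\in U$. Hence $A(z)\le1/8$ implies
$B_z(\norm{\nabla Q(z)}+\lambda\sqrt{2C}\,\varepsilon)\le\lambda/4$.

\end{document}
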